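# Safe Policy Improvement via Monte Carlo Tree Search: A Short Convergence Proof by Counting First Mistakes

Claude

*Autonomous unpublished manuscript*

MCTS-SPIBB is a tree search algorithm that improves a baseline policy only where enough offline data is available. The main theorem of Bianchi et al. (2025) bounds the bias of its value estimate after $m$ simulations by $O((L^DKD\ln m+L^DK^D)/m)$. Here $D$ is the depth of the tree, and $L$ and $K$ count the bootstrapped and non-bootstrapped actions of a state. We give a short, self-contained proof of this theorem, with explicit constants, using only part of the standing assumption of the original analysis. The bias is at most the expected fraction of simulations that contain a mistake, and first mistakes can be counted one state at a time. We also examine what happens without the assumption. The returned policy still converges almost surely, but the bias bound fails on a tree of depth two, for every exploration constant.

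## 1 Introduction

Safe policy improvement uses a fixed dataset to compute a policy that is, with high confidence, not much worse than the baseline that collected the data. Safe Policy Improvement with Baseline Bootstrapping (SPIBB) (Laroche et al. 2019) keeps the baseline probabilities of rarely observed actions and optimizes over the others. MCTS-SPIBB (Bianchi et al. 2025; Castellini et al. 2023) performs this optimization by Monte Carlo Tree Search, combining baseline sampling with the UCT rule (Kocsis and Szepesvári 2006). Its safety rests on its convergence to SPIBB.

The existing convergence proof imports a theorem on non-stationary bandits and extends it to bootstrapped actions. It then propagates three error terms through every level of the tree. We avoid propagating rates. All that a state needs from the levels below is that their biases tend to zero, and the rate comes from a single sum over the states where a first mistake can occur.

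This work makes three contributions: *i)* a proof of the bias bound from two elementary lemmas and a union bound, with no imported bandit theorem; *ii)* a proof that the returned policy converges with no concentration assumption; *iii)* examples showing that the bias bound needs its assumption, and how its constant must be read. The first contribution is complete in Section 3.2 and does not use the other two.

## 2 Background

This section fixes the model and recalls the theorem to be proved.

### 2.1 SPIBB on a Tree

Consider a finite tree of depth $D$ with root $s_0$. Its internal nodes are *states*, and we identify the actions of a state with its children. Each leaf has a payoff distribution on $[0,1]$.

The actions of $s$ are divided into a bootstrapped set $\mathcal B(s)$ and a non-bootstrapped set $\overline{\mathcal B}(s)$, with $|\overline{\mathcal B}(s)|\le K$. An admissible policy agrees with the baseline $\pi_0$ on $\mathcal B(s)$ and is free to distribute the remaining mass
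$$p_s=1-\sum_{a\in\mathcal B(s)}\pi_0(s,a).$$
The optimal admissible value $V$ equals the mean payoff at a leaf, and at a state
$$V(s)=\sum_{a\in\mathcal B(s)}\pi_0(s,a)V(a)+p_s\max_{a\in\overline{\mathcal B}(s)}V(a).\tag{1}$$
If $\overline{\mathcal B}(s)$ is empty, then $p_s=0$ and terms containing $p_s$ are omitted.

An action attaining the maximum in (1) is *optimal*, and a SPIBB policy gives the mass $p_s$ to such an action. Every other non-bootstrapped action is a *mistake*. The *gap* of a non-bootstrapped action is the amount by which its value falls short of the maximum. We use two further quantities:

- $\Delta\in(0,1]$ is the smallest gap of a mistake in the tree, or $1$ if there are no mistakes.
- $\mathcal H$ is the set of states whose path from the root contains no mistake, and $H=|\mathcal H|$.

### 2.2 The Convergence Theorem

Call a tree *regular* if all leaves have depth $D$, every state has $L$ bootstrapped and $K$ non-bootstrapped actions, and optimal actions are unique. This is the setting of Bianchi et al. (2025). Their Theorem 3.2, restated as Theorem A.7, says that the average payoff of $m$ simulations has bias
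$$O\!\left(\frac{L^DKD\ln m+L^DK^D}{m}\right).\tag{2}$$
They take $L\ge1$ and refer to the UCT bound, without the factors $L^D$, when $L=0$. Their analysis rests on their Assumption A.5, which their induction applies at every state. The part that we need is Assumption 3.1 below.

## 3 Convergence of MCTS-SPIBB

We first describe the algorithm, then prove the bias bound, and finally turn to the returned policy.

### 3.1 Algorithm

A simulation descends from the root to a leaf, draws a payoff, and then updates the counts and averages along its path. At a state $s$ it selects each $a\in\mathcal B(s)$ with probability $\pi_0(s,a)$. With probability $p_s$ it uses UCT, which selects the action of $\overline{\mathcal B}(s)$ with the largest *index*
$$\bar X_{a,n}+b(t,n),\qquad b(t,n)=c\sqrt{\frac{\ln t}{n}},\qquad c=2C_p.$$
Here $C_p>0$ is the exploration constant and $t$ counts earlier visits to $s$. The number $n$ counts earlier selections of $a$, and $\bar X_{a,n}$ is their average payoff. The index is $+\infty$ if $n=0$, and ties are broken in a fixed order.

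After $m$ simulations, the value estimate is the average payoff $\bar X_m=\bar X_{s_0,m}$. The returned root policy follows $\pi_0$ on $\mathcal B(s_0)$ and gives the mass $p_{s_0}$ to the non-bootstrapped action with the largest average.

We draw all randomness in advance. Each node has its own independent i.i.d. sequence of draws, and its $n$-th visit reads the $n$-th entry. Decisions below a node $v$ use only the statistics of its subtree. Hence $\bar X_{v,n}$ is defined for every $n\ge1$, as the estimate after $n$ simulations of the algorithm run on that subtree.

### 3.2 Theoretical Analysis

The proof uses one assumption and two lemmas. The tree need not be regular.

**Assumption 3.1.** There is an integer $N_p\ge0$ such that, for every non-bootstrapped action $a$ in the tree, every $n>N_p$ and every $\delta\in(0,1)$,
$$\mathbb P\left\{|\bar X_{a,n}-\mathbb E\bar X_{a,n}|\ge C_p\sqrt{\ln(1/\delta)/n}\right\}\le2\delta .$$

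This follows by adding the two tail bounds of Assumption A.5. That assumption also requires concentration for bootstrapped actions and convergence of the expected averages. We assume neither.

The first lemma counts mistakes at one state. Call an integer $t\ge1$ *bad at $s$* if, for some $a\in\overline{\mathcal B}(s)$ and some $1\le n\le t$,
$$|\bar X_{a,n}-V(a)|>\Delta/4+b(t,n).\tag{3}$$
Let $Z_s$ be the number of such integers.

**Lemma 3.2.** *On every sample path, the number of mistakes selected at $s$ during its first $m$ visits is at most $Z_s+K(1+16c^2\Delta^{-2}\ln m)$.*

*Proof.* At most $Z_s$ visits have a bad $t$. Suppose that at another visit a mistake $a$ is selected with count $n\ge1$. Its index is finite and at least that of an optimal action $a^*$, so $a^*$ has a count $n^*\ge1$. Since $t$ is not bad,
$$V(a^*)-\frac\Delta4\le\bar X_{a^*,n^*}+b(t,n^*)\le\bar X_{a,n}+b(t,n)\le V(a)+\frac\Delta4+2b(t,n).$$
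As $V(a^*)-V(a)\ge\Delta$, we get $b(t,n)\ge\Delta/4$, and hence $n\le16c^2\Delta^{-2}\ln m$. The claim follows because each action is selected at most once with each count $n\ge0$. □

The second lemma converts mistakes into bias. Let $M_m$ be the number of simulations, among the first $m$, that contain a mistake.

**Lemma 3.3.** $\ \Delta\,\mathbb EM_m\le m\,\big(V(s_0)-\mathbb E\bar X_m\big)\le\mathbb EM_m.$

*Proof.* Fix a simulation and condition on the earlier ones. This determines the action that UCT would select at each state. For a descent from $v$ with these choices, let $\ell(v)$ be $V(v)$ minus the expected payoff, and let $e(v)$ be the probability of making a mistake.

We show $\Delta e\le\ell\le e$ from the leaves upward. Both functions vanish at leaves. At a state $s$ whose UCT choice $f$ has gap $g$, equation (1) gives
$$\ell(s)=\sum_{a\in\mathcal B(s)}\pi_0(s,a)\ell(a)+p_s\big(g+\ell(f)\big).$$
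If $g=0$, then $e$ satisfies the same recursion, and the claim follows. If $g>0$, then $e$ satisfies it with the last bracket replaced by $1$, so it suffices to check that $\Delta\le g+\ell(f)\le1$. The lower bound holds because $\ell(f)\ge0$. The upper bound holds because $g+\ell(f)$ is the value of an optimal action minus an expected payoff.

Now take $v=s_0$, take expectations, and sum over the $m$ simulations. □

The main theorem combines the two lemmas with a union bound.

**Theorem 3.4.** *Under Assumption 3.1 there is an integer $N_0\ge N_p$ such that $|\mathbb E\bar X_{a,n}-V(a)|\le\Delta/4$ for all nodes $a\ne s_0$ and all $n>N_0$. With $t_0=\exp(N_0/c^2)$, for every $m\ge1$,*
$$0\le V(s_0)-\mathbb E\bar X_m\le\frac{HK}{m}\left(\frac{16c^2}{\Delta^2}\ln m+t_0+2\right).\tag{4}$$

*Proof.* We use induction on the depth. At a leaf, $\mathbb E\bar X_{a,n}=V(a)$. At a state $a\ne s_0$, the theorem for the subtree of $a$ gives $\mathbb E\bar X_{a,n}\to V(a)$. The tree is finite, so $N_0$ exists.

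Fix a state $s$, an action $a\in\overline{\mathcal B}(s)$ and an integer $t>t_0\ge1$. If $n\le N_0$, then $b(t,n)\ge1$ and (3) is impossible. If $n>N_0$, then (3) implies $|\bar X_{a,n}-\mathbb E\bar X_{a,n}|>b(t,n)$. By Assumption 3.1 with $\delta=t^{-4}$, this has probability at most $2t^{-4}$. Summing over $a$, over $n\le t$ and over $t$ gives
$$\mathbb EZ_s\le t_0+2K\sum_{t\ge2}t^{-3}\le t_0+K.$$

The first mistake of a simulation is made at a state of $\mathcal H$, and each state is visited at most $m$ times. Lemma 3.2 therefore yields
$$\mathbb EM_m\le H\left(t_0+2K+16Kc^2\Delta^{-2}\ln m\right).$$
For $K\ge1$, Lemma 3.3 now gives (4). For $K=0$ it gives zero bias, since $M_m=0$. □

**Corollary 3.5 (Theorem 3.2 of Bianchi et al. 2025).** *On a regular tree with $L\ge1$, under Assumption 3.1, for every $m\ge1$,*
$$|\mathbb E\bar X_m-V(s_0)|\le\kappa\,\frac{L^DKD\ln m+L^DK^D}{m},\qquad\kappa=2^{D-1}\max\left\{\frac{16c^2}{\Delta^2},\,D(t_0+2)\right\}.$$
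*Once $\ln m\ge t_0+2$, one may instead take $\kappa=2^{D-1}(16c^2\Delta^{-2}+1)$, which does not depend on $K$ or $L$. For $L=0$ the same statements hold with the factors $L^D$ deleted.*

*Proof.* At most $L+1$ actions of a state are not mistakes, so $H\le\sum_{d=0}^{D-1}(L+1)^d$. This is at most $2^{D-1}L^DD$ when $L\ge1$, and equals $D$ when $L=0$. Substitute in (4) and use $K\le K^D$. □

### 3.3 Convergence of the Policy

Lemma 3.2 holds on every sample path, so it also applies when Assumption 3.1 fails.

**Theorem 3.6.** *On every finite tree and for every $C_p>0$, almost surely $\bar X_m\to V(s_0)$, $M_m=O(\ln m)$, and the returned root policy is a SPIBB policy for all sufficiently large $m$.*

The proof, given in Appendix A.1, replaces the union bound by the strong law of large numbers.

## 4 Discussion

This section examines the hypothesis and the constant of Corollary 3.5. The three propositions are proved in Appendix A.2.

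### 4.1 The Role of the Concentration Assumption

Bianchi et al. (2025) justify their assumption by Hoeffding's inequality, treating the payoffs of an action as independent. Above the leaves these payoffs are generally dependent, and (2) is false if the assumption is dropped.

**Proposition 4.1.** *For every $C_p>0$ there is a regular tree with $D=2$, $L=1$ and $K=2$ on which the bias is $\Omega((\ln m)^{-\beta})$, where $\beta=16c^2\ln4$.*

### 4.2 The Constant in the Bound

Corollary 3.5 gives a constant independent of $K$ only for large $m$. This restriction is necessary.

**Proposition 4.2.** *Fix $C_p>0$. For every $K\ge4$ there is a regular tree with $D=2$, $L=1$ and $\Delta=1/4$ that satisfies Assumption 3.1 with $N_p=0$, and whose bias at $m=\lfloor\exp(K/(17c^2))\rfloor$ is at least $(1-K/m)/4$.*

As $K\to\infty$, this lower bound tends to $1/4$, while the expression in (2) tends to zero.

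Our constant also depends on $D$, as does the constant of the original proof. There, the coefficient of $\ln m$ obeys $A_D=(L+1)A_{D-1}+K$, and a factor $1+1/L$ is absorbed into the $O$-notation at each level (Bianchi et al. 2025, Equations 69–76). With $A_1=K$, the exact solution is $A_D=HK$, the factor in (4). This factor has the right order.

**Proposition 4.3.** *Consider a regular tree with $K\ge2$ in which every $p_s$ and every bootstrapped probability is positive. Then*
$$\liminf_{m\to\infty}\frac{m}{\ln m}\big(V(s_0)-\mathbb E\bar X_m\big)\ge c^2\Delta\,H(K-1).$$

### 4.3 Stochastic Transitions and Rollouts

Theorem 3.4 already covers stochastic transitions. A chance node is a state whose actions are all bootstrapped, with the transition probabilities in place of $\pi_0$.

Like the original analysis, ours treats the tree as given. If it is grown incrementally, each state starts at most one rollout, in which a uniform choice replaces UCT. Lemma 3.2 still counts the mistakes of UCT, and Lemma 3.3 holds after also conditioning on the uniform choices. A rollout that contains the first mistake of its simulation must start in $\mathcal H$. The upper bound in (4) therefore grows by at most $H/m$.

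## 5 Related Work

The closest work concerns MCTS-SPIBB itself, the convergence of UCT, and lower bounds for UCT.

### 5.1 Safe Policy Improvement via MCTS

The algorithm and the bound (2) are due to Castellini et al. (2023) and Bianchi et al. (2025), and we know of no other proof of that bound. Their derivation (Equations 31–76 of the latter paper) builds on Theorem 3 of Kocsis, Szepesvári, and Willemson (2006). It replaces random action frequencies by their limits and uses the estimate $N_0=O(L^DK^{D-1})$. Our proof of the bound needs none of these steps. It never counts selections of bootstrapped actions, and it needs only that $N_0$ is finite.

### 5.2 Convergence of UCT

Our ingredients are classical. Lemma 3.2 is the index comparison of Auer et al. (2002) in pathwise form (see Lattimore and Szepesvári 2020, Chapter 8). The allowance for drift and the threshold $N_0$ come from Kocsis, Szepesvári, and Willemson (2006). Lemma 3.3 is a variant of the performance difference argument (Kakade and Langford 2002), and charging a trajectory to its first mistake is familiar from imitation learning (Ross and Bagnell 2010). Chang (2024) also views each UCT simulation as the execution of a policy.

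Dong et al. (2022) prove almost sure convergence of Monte Carlo UCB without a baseline constraint, and Theorem 3.6 adapts their inductive strategy. Li et al. (2026) prove logarithmic regret for UCT and a cost-aware variant when payoffs are deterministic. They use one induction for coverage of the tree and a second to propagate constants. Their result does not cover random payoffs or baseline sampling.

### 5.3 Lower Bounds for UCT

Shah et al. (2020) identify a gap in the concentration step of the original UCT analysis, drawing on the polynomial regret tails found by Audibert et al. (2009). They obtain guarantees by changing the exploration bonus. Coquelin and Munos (2007) and Orseau and Munos (2024) construct deterministic trees with very long transients. Proposition 4.2 uses the mechanism of those examples. Proposition 4.1 combines it with a polynomial tail, which changes the asymptotic rate itself.

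## 6 Conclusion and Future Work

The bias bound for MCTS-SPIBB follows from counting first mistakes. Concentration is used once, to show that the number of bad times has finite expectation. Without it, that number is still finite almost surely, which suffices for convergence of the policy. Two questions remain: i) which conditions on the leaf distributions imply Assumption 3.1; and ii) what the worst-case decay of the bias is at depth $D$ when the assumption fails.

## A Theoretical Analysis: Remaining Proofs

Nothing in this appendix is used in Section 3.2.

### A.1 Convergence without Concentration

We first record that UCT keeps exploring.

**Fact A.1.** *Fix $\varepsilon>0$. Suppose that some action of $\overline{\mathcal B}(s)$ is selected at least $\varepsilon m$ times in the first $m$ simulations. Then every action of $\overline{\mathcal B}(s)$ is selected at least $(c^2-o(1))\ln m$ times, as $m\to\infty$.*

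*Proof.* At the last of these selections, the count $n$ of the frequent action satisfies $\varepsilon m-1\le n\le t\le m$. Its index is therefore at most $1+o(1)$. Every other action of $\overline{\mathcal B}(s)$ has an index no larger, so its count $n'$ is positive and satisfies $b(t,n')\le1+o(1)$. The claim follows from $\ln t=\ln m-O(1)$. □

*Proof of Theorem 3.6.* We show from the leaves upward that $\bar X_{v,m}\to V(v)$ almost surely. At leaves this is the strong law of large numbers.

Suppose it holds for the children of $s$. On almost every sample path there is an $N$ such that $|\bar X_{a,n}-V(a)|\le\Delta/4$ for all children $a$ and all $n>N$. For $t>\exp(N/c^2)$ we also have $b(t,n)\ge1$ whenever $n\le N$. No such $t$ is bad, so $Z_s<\infty$.

By Lemma 3.2, mistakes have limiting frequency zero at $s$. By the strong law, each bootstrapped action $a$ has limiting frequency $\pi_0(s,a)$. The optimal actions together therefore have frequency $p_s$. An action selected $T_a$ times in $m$ visits contributes a total payoff of $T_aV(a)+o(m)$. Summing over actions and using (1) gives $\bar X_{s,m}\to V(s)$.

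Since every $Z_s$ is finite, summing Lemma 3.2 over $\mathcal H$ gives $M_m=O(\ln m)$.

If $p_{s_0}=0$, the claim about the policy is trivial. Otherwise, almost surely and for all large $m$, some non-bootstrapped root action is selected at least $p_{s_0}m/(2K)$ times. By Fact A.1 all non-bootstrapped root actions are selected infinitely often, so their averages converge to their values. The largest average eventually belongs to an optimal action. □

### A.2 Lower Bounds

The first two propositions use the same observation.

**Fact A.2.** *Let $a,a'\in\overline{\mathcal B}(s)$ and $n>16c^2\ln m$. If every payoff of $a'$ is at least $\bar X_{a,n}+1/4$, then $a$ is selected at most $n$ times in the first $m$ visits to $s$.*

*Proof.* During these visits $b(t,n)<1/4$. Once the count of $a$ reaches $n$, its index stays below that of $a'$. □

*Proof of Proposition 4.1.* Give every bootstrapped action probability $1/5$, and let $u,v$ be the non-bootstrapped root actions. The leaves pay as follows:

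- The bootstrapped leaf of $v$ pays $0$.
- One non-bootstrapped leaf $y$ of $v$ pays $1/4$.
- The other, $x$, pays $1$ with probability $3/4$ and $0$ otherwise.
- All remaining leaves pay distinct constants in $[1/2,3/5)$.

Then $V(v)=3/5>V(u)$, so $u$ is a mistake.

Set $n=\lfloor16c^2\ln m\rfloor+1$ and $k=\lfloor16c^2\ln n\rfloor+1$. Let $F$ be the event that the first $k$ payoffs of $x$ are zero, so that $\mathbb P(F)=4^{-k}\ge n^{-\beta}/4$.

On $F$, Fact A.2 applied to $x,y$ shows that $x$ is selected at most $k$ times in the first $n$ visits to $v$. Hence $\bar X_{v,n}\le1/4$. Applied to $v,u$, it then shows that $v$ is selected at most $n$ times in $m$ simulations.

The number of UCT selections at the root has mean $4m/5$ and is independent of $F$. On $F$, all but at most $n$ of them are mistakes. By Lemma 3.3,
$$V(s_0)-\mathbb E\bar X_m\ge\Delta\,\mathbb P(F)\left(\frac45-\frac nm\right)=\Omega\big((\ln m)^{-\beta}\big).\qquad□$$

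*Proof of Proposition 4.2.* Give bootstrapped actions probability zero, as for actions that the baseline never takes. Fix a non-bootstrapped root action $v$. One non-bootstrapped leaf of $v$ pays $1$, and its other leaves pay $0$. At each other child of the root, one non-bootstrapped leaf pays $3/4$ and the others pay $1/2$.

Then $v$ is optimal and $\Delta=1/4$. The search is deterministic, so Assumption 3.1 holds with $N_p=0$. The first $K$ visits to $v$ try each non-bootstrapped leaf once, so $\bar X_{v,K}=1/K\le1/4$. Since $K>16c^2\ln m$, Fact A.2 gives $M_m\ge m-K$. Apply Lemma 3.3. □

*Proof of Proposition 4.3.* By the proof of Theorem 3.6, almost surely every action that is not a mistake has positive limiting frequency at its state. Hence the optimal action of each state in $\mathcal H$ is selected $\Omega(m)$ times. By Fact A.1, each of the $H(K-1)$ mistakes available at these states is selected at least $(c^2-o(1))\ln m$ times. A simulation contains at most one of them, so almost surely
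$$\liminf_{m\to\infty}\frac{M_m}{\ln m}\ge c^2H(K-1).$$
Fatou's lemma and Lemma 3.3 complete the proof. □
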